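# Peaking and Maximum Likelihood Estimation of a Density with Restricted Level Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Wegman [18] constructed a maximum likelihood estimate of a unimodal density with unknown mode. If the mode is given, the level sets of the density lie in a single σ-lattice, and the estimate is a conditional expectation given that lattice (Robertson [14]). If it is not, the level sets range over a union of σ-lattices and the model is no longer convex. Wegman also observed that the likelihood favors narrow peaks, and he restrained them by requiring a modal interval of length $\epsilon$.

We keep this lower bound on the size of a level set and let the family of level sets be otherwise arbitrary. We show that, up to a factor $\log n$, peaking is the only way in which maximum likelihood can fall short of the minimax risk.

Let $(\Omega,\mathcal A,\lambda)$ be a probability space and let $0<\epsilon\le\frac12$. Throughout, $\mathcal C\subset\mathcal A$ is a family such that
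$$\Omega\in\mathcal C,\qquad \lambda(C)\ge\epsilon\ \text{ for all }C\in\mathcal C,\qquad \lambda(C)\le1-\epsilon\ \text{ for some }C\in\mathcal C. \tag{1.1}$$
The last condition only excludes degenerate models. Put $\mathcal C_0=\mathcal C\cup\{\emptyset\}$. The model $\mathcal F$ consists of all densities $f$ with $[f>a]\in\mathcal C_0$ for every real $a$. Intervals of length at least $\epsilon$ give Wegman's model on $[0,1]$, and convex sets give its multivariate analogue. No closure or entropy property of $\mathcal C$ is assumed. We do assume, as is customary, that the suprema below are measurable and that maximizers or near maximizers can be selected measurably.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\lambda)$, and put $h(f,g)=\|\sqrt f-\sqrt g\|$. For a sample $X_1,\dots,X_n$ let $L(g)=\prod_l g(X_l)$. By $\hat f_n$ we mean any estimate in $\mathcal F$ with $L(\hat f_n)\ge\frac12\sup_{\mathcal F}L$, so exact maximizers are included. Define
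$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\,h^2(\tilde f,f),\qquad 
\rho_n=\sup_{f\in\mathcal F}E_f\sup\{h^2(g,f):g\in\mathcal F,\ L(g)\ge\tfrac12L(f)\}.$$
Here $R_n$ is the minimax risk over all estimates. The number $\rho_n$ is the squared radius of the *likelihood region*, the set of densities at least half as likely as the truth. Classical theorems on maximum likelihood, such as that of Wong and Shen [19], bound the size of this region. Since the region contains $\hat f_n$,
$$R_n\le\sup_{f\in\mathcal F}E_f\,h^2(\hat f_n,f)\le\rho_n. \tag{1.2}$$

**Definition.** Let $\lambda_n$ be the empirical measure of $n$ independent points with law $\lambda$. For $A\in\mathcal C$ and $\delta\ge0$ put
$$\pi_n(A,\delta)=E\max\{\lambda_n(C\setminus A):C\in\mathcal C,\ \lambda(C\triangle A)\le\delta\}.$$
The *peaking index* of $\mathcal C$ is $p_n=\sup_{A,\delta}\{\pi_n(A,\delta)-3\delta\}$.

Thus $p_n\ge0$ measures the excess share of a sample that can be captured by slightly altering one set. Our main result is that, for every family satisfying (1.1) and every $n\ge2$,
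$$c\,(R_n+p_n)\ \le\ \rho_n\ \le\ K\,(R_n+p_n)\log n. \tag{1.3}$$
Here and below, $c$ and $K$ are positive constants depending only on $\epsilon$, whose values may change from line to line. In particular, $\hat f_n$ is minimax to within a factor of order $\log n$ whenever $p_n=O(R_n)$.

The logarithm cannot be removed from (1.3), but it disappears in two cases. For a fixed family, $\hat f_n$ is uniformly consistent if and only if $R_n+p_n\to0$. For $0<\gamma<\frac12$, we have $\rho_n=O(n^{-\gamma})$ if and only if $R_n+p_n=O(n^{-\gamma})$.

As applications we take, on the unit cube in $\mathbb R^d$, convex level sets of volume at least $\epsilon$, and level sets which are unions of balls of a fixed radius. The second model keeps Wegman's minimum width and gives up unimodality. In both, $\hat f_n$ attains the exact minimax order when $d\ge4$ and loses at most a factor of order $\log n$ when $d=2,3$.

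Likelihood estimation with restricted level sets was studied by Sager [15] and Polonik [12]. General rates for maximum likelihood are due to van de Geer [17], Birgé and Massart [2], and Wong and Shen [19]. They depend on an integral of bracketing or empirical entropy, whereas minimax rates depend on metric entropy at one scale (Birgé [1], Yang and Barron [20]). An example in [2] shows that the gap between the two can be a power of $n$.

The gap has been closed, sometimes up to logarithms, in particular models. These include isotonic regression [7], log-concave densities [3], [8], and quasiconvex regression [10]. The closest work is that of Han [6], who treats several models governed by families of sets with polynomial bracketing entropy. For convex Gaussian models, Prasadan and Neykov [13] characterize the optimality of least squares through local Gaussian widths. In contrast with these results, (1.3) needs no convexity and no entropy hypothesis, and it compares the likelihood directly with the minimax risk.

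## 2. The estimate

Let $\mathcal G$ be the set of functions $u:\Omega\to[0,\infty)$ all of whose level sets $[u>a]$ lie in $\mathcal C_0$. Two properties will be used repeatedly.

- If $u\in\mathcal G$ and $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and left continuous, then $\phi(u)\in\mathcal G$.
- By (1.1), $\sup u\le\|u\|/\sqrt\epsilon$ for $u\in\mathcal G$, and $\sup f\le1/\epsilon$ for $f\in\mathcal F$.

Hence the likelihood is bounded and $\hat f_n$ exists. The two-point bound, applied to densities proportional to $1+s1_C$ with $\epsilon\le\lambda(C)\le1-\epsilon$, gives
$$R_n\ge c/n. \tag{2.1}$$

A bounded likelihood does not rule out peaking. Let $\Omega=[0,1]$, and let $\mathcal C$ consist of $\Omega$ and the sets $[0,\frac12]\cup V$, where $V$ is a finite union of open intervals of total length at most $1/n$. Every $f\in\mathcal F$ takes its maximum throughout $[0,\frac12]$. It is constant on $(\frac12,1]$ outside a set of measure $1/n$, so the two-cell histogram shows that $R_n\le K/n$. But $V$ can cover the sample. Thus $p_n\ge\frac12$ and $\sup L=2^n$, and $\hat f_n$ gives mass at most $1/n$ to $(\frac12,1]$ whatever the true density is.

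We write $P$ for the law of an observation and $P_n$ for the empirical measure. The next lemma produces a peak without losing too many observations elsewhere.

**Lemma 2.1.** Let $A\in\mathcal C$, $\delta\ge0$ and $0<\theta\le1$. Let the sample have density $f=\theta+(1-\theta)1_A/\lambda(A)$. On a possibly enlarged probability space there is a random $C\in\mathcal C$ with $\lambda(C\triangle A)\le\delta$ such that
$$EP_n(C\setminus A)=\theta\,\pi_n(A,\delta),\qquad EP_n(A\setminus C)\le\delta\sup f.$$

*Proof:* Draw $Y_1,\dots,Y_n$ from $\lambda$. Choose $C$ to attain the maximum in the definition of $\pi_n(A,\delta)$, using only the $Y_l$ outside $A$. By independent coin tosses, put $X_l=Y_l$ with probability $\theta$, and otherwise draw $X_l$ from $\lambda(\cdot\mid A)$. This is a sample from $f$, and the first assertion follows.

Now condition on the coins and on the indices and positions of the $Y_l$ outside $A$. Then $C$ is fixed, and the $X_l$ in $A$ have law $\lambda(\cdot\mid A)$. Therefore $EP_n(A\setminus C)\le\delta P(A)/\lambda(A)=\delta\sup f$. ∎

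## 3. Nets obtained from the minimax risk

Put $B=5/\sqrt\epsilon$, $K_0=8(1+B)$ and $\mathcal U=\{u\in\mathcal G:u\le B\}$. A set is called $r$-separated if its mutual distances exceed $r$. The first lemma is the usual Fano argument [1], [20], read as an upper bound on entropy.

**Lemma 3.1.** Let $n\ge1$ and $r\ge t\ge K_0\sqrt{R_n}$. An $r$-separated subset of $\mathcal U$ contained in an $L_2$ ball of radius $5r$ has at most $e^D$ elements, where $D=Knt^2$.

*Proof:* Multiplying by $t/r$, we may suppose $r=t$. Let the elements be $u_1,\dots,u_N$ and put $w_i=1+u_i$. The norms $\|w_i\|$ lie in $[1,1+B]$ and in an interval of length $10t$. We can therefore keep at least $N/20$ indices for which these norms differ by at most $t/2$.

The densities $f_i=w_i^2/\|w_i\|^2$ belong to $\mathcal F$. For distinct retained indices,
$$t\le\|w_i-w_j\|\le(1+B)h(f_i,f_j)+t/2,\qquad h(f_i,f_j)\le\|w_i-w_j\|\le10t.$$
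The second bound holds because projection on the unit ball is a contraction. The $f_i$ lie between $(1+B)^{-2}$ and $(1+B)^2$, so their Kullback–Leibler divergences are at most $Kt^2$.

Take an estimate with maximum risk at most $2R_n$ and select the nearest $f_i$. By Markov's inequality, the selection is wrong with probability at most $2R_n(4+4B)^2/t^2\le\frac12$. Fano's inequality gives $\log(N/20)\le2(Knt^2+\log2)$. Finally, $nt^2\ge c$ by (2.1). ∎

Let $H(\delta)$ be the logarithm of the largest size of a $\delta$-separated subfamily of $\mathcal C$, for the distance $\lambda(C\triangle C')=\|1_C-1_{C'}\|^2$. A maximal $2r$-separated set is a $2r$-net. Hence Lemma 3.1 gives
$$H(r^2)\le H(4r^2)+Knt^2\qquad\text{for } r\ge t\ge K_0\sqrt{R_n}. \tag{3.1}$$

From here through Section 5, let $n\ge2$ and $t=K_0\sqrt{R_n}$. Let $\mathcal N$ be a maximal $t$-separated subset of $\mathcal U$. The same argument at the scales $t,2t,4t,\dots$ shows that $\log|\mathcal N|\le KD\log n$. For $u\in\mathcal U$ let $\Pi u$ be the first point of $\mathcal N$, in a fixed order, with $\|u-\Pi u\|\le t$.

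**Lemma 3.2.** Let $m$ be a power of two. There is a list of at most $|\mathcal N|e^{2mD}$ chains $A_1\supset\dots\supset A_m$ in $\mathcal C_0$ with the following property. For every chain $C_1\supset\dots\supset C_m$ in $\mathcal C_0$, some listed chain satisfies $\lambda(C_i\triangle A_i)\le4t^2$ for all $i$.

*Proof:* For each dyadic block $Q\subset\{1,\dots,m\}$ put $v_Q=|Q|^{-1}\sum_{i\in Q}1_{C_i}$, which belongs to $\mathcal U$. If $Q'$ and $Q''$ are the first and second halves of $Q$, then
$$v_{Q'}=\min(2v_Q,1),\qquad v_{Q''}=(2v_Q-1)_+.$$
Both maps have Lipschitz constant 2. Once $\Pi v_Q$ is given, each of $\Pi v_{Q'}$ and $\Pi v_{Q''}$ lies in a known ball of radius $3t$, and so has at most $e^D$ possible values. Thus at most $|\mathcal N|e^{2mD}$ arrays $(\Pi v_Q)_Q$ occur. List one chain for each array. Two chains with the same array satisfy $\|1_{C_i}-1_{A_i}\|\le2t$ for all $i$. ∎

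## 4. Random rounding of a density

Approximating a density by a point of $\mathcal N$ leaves an error of order $t$, and we need one of order $t^2$. We shall instead round the logarithm of its square root to integer values, at random and without bias. Random approximation of this kind goes back to Maurey [11].

The rounding itself has large variance. We therefore perform it in about $\log n$ steps, each of which stays inside $\mathcal U$, and use the net to cancel most of each step.

**Lemma 4.1.** Suppose $4t^2<\epsilon$. There are an integer $m\le K\log n$ and a set of at most $\exp(Knt^2\log n)$ *labels*, each determining a bounded positive function $q$ and sets $A_1,\dots,A_m\in\mathcal C_0$, with the following property.

Using finitely many independent random signs $\omega$, one can attach to each $g\in\mathcal F$ a random label, a random function $q^*$ with $0<q^*\le13B$, and random sets $C_1,\dots,C_m\in\mathcal C_0$, so that:

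i. $\log\sqrt g\le E_\omega\log q^*$ everywhere;

ii. $\log(q^*/q)\le\sum_i1_{C_i\setminus A_i}$ everywhere, and $\lambda(C_i\triangle A_i)\le4t^2$ for all $i$;

iii. $E_\omega\langle q,\sqrt f\rangle\le1-\frac14h^2(g,f)+Kt^2\log n$ for every density $f\le1/\epsilon$.

*Proof:* Let $J=\lceil\log_2n\rceil$. Obtain $z_0$ by rounding $\log\max(\sqrt g,1/n)$ upward to a multiple of $2^{-J}$, and put $u=e^{z_0}$. Then $u\in\mathcal G$ and
$$0\le u-\sqrt g\le K/n. \tag{4.1}$$

Let $T(z)$ be the distance from $z$ to the nearest integer. With independent fair signs $\omega_1,\dots,\omega_J$, the same at all points of $\Omega$, put
$$z_j=z_{j-1}+\omega_jT(z_{j-1}),\qquad u_j=e^{z_j},\qquad u_0=u.$$
On $[0,1]$ the maps $z\mapsto z\pm T(z)$ are $\min(2z,1)$ and $(2z-1)_+$. They are thus continuous and nondecreasing, and they preserve each interval between consecutive integers. For $j\ge1$ they carry $2^{-j}\mathbb Z$ into $2^{1-j}\mathbb Z$. It follows that $|z_i-z_j|\le1$ for all $i,j$, and that $z_J$ is integer valued. Also $u_j\in\mathcal U$, since $u_j\le e^{3/2}/\sqrt\epsilon$.

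Put $\tau(y)=T(\log y)$ for $y>0$, and $\tau(0)=0$. Then $u_j=S_{\omega_j}(u_{j-1})$, where $S_\pm(y)=ye^{\pm\tau(y)}$ has Lipschitz constant at most $2\sqrt e<4$. The net points $a_j=\Pi u_j$ therefore satisfy
$$\|a_j-S_{\omega_j}(a_{j-1})\|\le5t.$$
By Lemma 3.1, the sequence $(\omega,a_0,\dots,a_{J-1})$ has at most $2^J|\mathcal N|e^{JD}$ possible values as $g$ and $\omega$ vary.

At each point of $\Omega$ define
$$W_j=\sum_{i\le j}\omega_i\tau(a_{i-1}),\qquad \nu=J\wedge\min\{j:|W_j|>2\},\qquad W=W_\nu.$$
Since $a_{i-1}$ depends only on the earlier signs, $W_j$ is a martingale. Hence $E_\omega W=0$, and clearly $|W|\le\frac52$. Set
$$Z=z_J-z_0-W,\qquad q^*=e^{z_J-W}=ue^Z.$$
Then $q^*\le e^{5/2}B\le13B$, $|Z|\le\frac72$ and $E_\omega Z=0$. This proves i.

We next bound the variance of $Z$. Consider the martingale
$$V_j=z_j-z_0-W_j=\sum_{i\le j}\omega_i\{\tau(u_{i-1})-\tau(a_{i-1})\}.$$
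If $\nu=J$, then $Z=V_\nu$. If $\nu<J$, then $|V_\nu|>1$ and $|Z-V_\nu|=|z_J-z_\nu|\le1$. In either case $|Z|\le2|V_\nu|$, and so
$$E_\omega Z^2\le4\sum_{j<J}E_\omega\{\tau(u_j)-\tau(a_j)\}^2.$$
For $y>0$ and $y'\ge0$ we have $y|\tau(y)-\tau(y')|\le2|y-y'|$. When $y'\ge y/2$ this follows from the Lipschitz property of $T$. Otherwise it follows from $0\le\tau\le\frac12$. Since $u\le eu_j$, we obtain
$$\int u^2E_\omega Z^2\,d\lambda\le16e^2\sum_{j<J}E_\omega\|u_j-a_j\|^2\le16e^2Jt^2. \tag{4.2}$$

Let $k_0=\lfloor-\log n\rfloor$, and let $m$ be the least power of two with $k_0+m\ge\log B$. Then $z_J=k_0+\sum_{i\le m}1_{C_i}$, where the sets $C_i=[z_J>k_0+i-1]$ form a chain in $\mathcal C_0$. Take the corresponding chain $(A_i)$ from Lemma 3.2, and put
$$\bar z=k_0+\sum_i1_{A_i},\qquad q=e^{\bar z-W}.$$
The label is $(\omega,a_0,\dots,a_{J-1},A_1,\dots,A_m)$. It determines $q$, the number of labels is as stated, and ii holds.

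It remains to prove iii. If $e^{k_0+i}>B$, then $C_i$ is empty. So is $A_i$, because $4t^2<\epsilon$. As both chains are nested,
$$\int|q-q^*|\,d\lambda\le e^{5/2}\sum_i(e^{k_0+i}-e^{k_0+i-1})\lambda(C_i\triangle A_i)\le Kt^2. \tag{4.3}$$
Since $Z$ is bounded and centered, $E_\omega q^*-u\le KuE_\omega Z^2$. Use $\sqrt f\le u+|u-\sqrt f|$, the Cauchy–Schwarz inequality, the bound $(E_\omega Z^2)^2\le KE_\omega Z^2$, and (4.2). The result is
$$\langle E_\omega q^*-u,\sqrt f\rangle\le KJt^2+K\sqrt J\,t\,\|u-\sqrt f\|. \tag{4.4}$$
Write $h=h(g,f)$, so that $\langle\sqrt g,\sqrt f\rangle=1-\frac12h^2$. From (4.1), (4.3), (4.4) and $1/n\le Kt^2$,
$$E_\omega\langle q,\sqrt f\rangle\le1-\tfrac12h^2+K\sqrt J\,t\,h+KJt^2\le1-\tfrac14h^2+KJt^2.$$
This proves iii. ∎

## 5. Convergence of $\hat f_n$

The peaking index concerns a fixed set $A$ and a sample from $\lambda$. We must apply it to sets chosen after seeing a sample from $f$. The next lemma does this by coupling the observations one at a time, in the manner of Marton [9].

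**Lemma 5.1.** Let the sample have density $f$. Let $M$ be a random variable, possibly dependent on the sample, with at most $e^I$ values. Let $\varphi_l$ be the conditional density of $X_l$ given $M,X_1,\dots,X_{l-1}$.

i. We have
$$\sum_lE\int_{[\varphi_l>e^2f]}\varphi_l\log(\varphi_l/f)\,d\lambda\le2I.$$

ii. Let $A\in\mathcal C$ be determined by $M$, and let $C\in\mathcal C$ be any random set with $\lambda(C\triangle A)\le\delta$. Let $w_l:\Omega\to[0,1]$ be determined by $M,X_1,\dots,X_{l-1}$, and suppose $w_l\varphi_l\le v$ for a constant $v>0$. Then, for each integer $k\ge1$,
$$E\sum_lw_l(X_l)1_{C\setminus A}(X_l)\le(nv+k)(p_k+3\delta).$$

*Proof:* By the chain rule,
$$\sum_lE\int\{\varphi_l\log(\varphi_l/f)-\varphi_l+f\}\,d\lambda$$
is the mutual information of $M$ and the sample, which is at most $I$. The integrand is nonnegative. Where $\varphi_l>e^2f$, it is at least $\frac12\varphi_l\log(\varphi_l/f)$. This proves i.

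For ii, condition on $M$. For a finite list of points, let $\Phi$ be the largest number of its entries in $C'\setminus A$, over all $C'\in\mathcal C$ with $\lambda(C'\triangle A)\le\delta$. The function $\Phi$ is monotone, and it is subadditive under concatenation of lists. Mark $X_l$ with probability $w_l(X_l)$, using independent coins. The expectation to be bounded is at most the expected value of $\Phi$ on the marked points.

We generate the observations and marks, with the same conditional law, from an independent sequence $Y_1,Y_2,\dots$ with law $\lambda$. At step $l$ let $s=\int w_l\varphi_l\,d\lambda$.

- With probability $s$, examine the unused $Y$'s in order, accepting each with probability $w_l(Y)\varphi_l(Y)/v$. The first accepted point becomes $X_l$ and is marked.
- With probability $1-s$, draw an unmarked $X_l$ from the density $(1-w_l)\varphi_l/(1-s)$, without using the sequence.

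Each step uses at most $v$ of the $Y$'s on average, so the total number $N$ used has $EN\le nv$. Cut the sequence into blocks of length $k$. The event that a block is reached is independent of that block. Subadditivity now bounds the expected value of $\Phi$ on the marked points by
$$E\lceil N/k\rceil\cdot k\,\pi_k(A,\delta)\le(nv+k)(p_k+3\delta).\qquad∎$$

These lemmas yield the upper bound. As in [18], the true density need not belong to the model.

**Theorem 5.1.** Let $\mathcal C$ satisfy (1.1), let $n\ge2$, and let the sample come from any density $f\le1/\epsilon$. Every $g\in\mathcal F$ chosen measurably from the sample satisfies
$$E\left[P_n\log(g/f)+\tfrac12h^2(g,f)\right]\le K(R_n+p_n)\log n. \tag{5.1}$$
Consequently $\rho_n\le K(R_n+p_n)\log n$, and
$$E\,h^2(\hat f_n,f)\le2\inf_{g\in\mathcal F}\int f\log(f/g)\,d\lambda+K(R_n+p_n)\log n. \tag{5.2}$$

*Proof:* Since $\int f\log f\,d\lambda\ge0$, the left side of (5.1) is at most $\log(1/\epsilon)+1$. We may therefore suppose $4t^2<\epsilon$.

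Apply Lemma 4.1 to $g$, with signs independent of the sample, and let $M$ be the label. It has at most $e^I$ values, where $I=Knt^2\log n$. Part i of that lemma and the inequality of the arithmetic and geometric means give, wherever $f>0$,
$$\tfrac14\log\frac gf\le E_\omega\log\frac{\sqrt f+q^*}{2\sqrt f}=E_\omega(\log\ell+\Delta), \tag{5.3}$$
where
$$\ell=\frac{\sqrt f+q}{2\sqrt f},\qquad\Delta=\log\frac{\sqrt f+q^*}{\sqrt f+q}.$$

For each fixed label, $\prod_l\{\ell(X_l)/P\ell\}$ has expectation one. At the random label its expectation is thus at most $e^I$. Also $\log P\ell\le\frac12(\langle q,\sqrt f\rangle-1)$. Jensen's inequality and Lemma 4.1(iii) yield
$$EP_n\log\ell\le E\log P\ell+I/n\le-\tfrac18Eh^2(g,f)+Kt^2\log n. \tag{5.4}$$

The term $\Delta$ is the gain from peaks. It satisfies both
$$\Delta\le\sum_{i\le m}1_{C_i\setminus A_i}\qquad\text{and}\qquad\Delta\le\tfrac12\log(v/f),\quad\text{where }v=(14B)^2.$$
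If $\varphi_l(X_l)>v$, then $\varphi_l>e^2f$ and $\Delta\le\frac12\log(\varphi_l/f)$ at $X_l$. By Lemma 5.1(i), these observations contribute at most $I$ to $E\sum_l\Delta(X_l)$.

For the other observations, apply Lemma 5.1(ii) to each pair $(A_i,C_i)$, with $w_l=1_{[\varphi_l\le v]}$, $k=n$ and $\delta=4t^2$. Labels with $A_i=\emptyset$ contribute nothing, because then $C_i=\emptyset$. Thus
$$EP_n\Delta\le I/n+m(v+1)(p_n+12t^2). \tag{5.5}$$
Combining (5.3), (5.4) and (5.5) proves (5.1).

Every $g$ in the likelihood region has $P_n\log(g/f)\ge-(\log2)/n$. Choosing one nearly farthest from $f$, and using (2.1), gives the bound on $\rho_n$. For (5.2), apply (5.1) to $\hat f_n$ and note that, for each fixed $g\in\mathcal F$,
$$EP_n\log(\hat f_n/f)\ge-\int f\log(f/g)\,d\lambda-(\log2)/n.\qquad∎$$

## 6. A converse theorem for the peaking index

A peak may be too thin to affect the Hellinger distance. The likelihood it gains, however, can be spent on distorting the rest of the density.

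**Theorem 6.1.** If $\mathcal C$ satisfies (1.1), then $\rho_n\ge c(R_n+p_n)$ for every $n$.

*Proof:* By (1.2) and (2.1), it suffices to show that $\pi_n(A,\delta)-3\delta\le K(\rho_n+1/n)$ for all $A$ and $\delta$. Put $a=\lambda(A)$. If $a=1$, then $\pi_n(A,\delta)=0$, so suppose $a<1$. Put $b=\min(a,1-a)$ and note that $b\ge\epsilon(1-a)$.

Let $\psi(s,a)=\log(1-a+ae^s)$. For $s>0$ and $C\in\mathcal C$, the density
$$f_{C,s}=\exp\{s1_C-\psi(s,\lambda(C))\}$$
belongs to $\mathcal F$. Take the true density to be $f=f_{A,\sigma}$ with $\sigma=0.1$. It has the form in Lemma 2.1, with $\theta\ge0.9$ and $\sup f\le1.11$. Let $C$ be the set given by that lemma, and put
$$G=P_n(C\setminus A)-P_n(A\setminus C)-1.1\,\delta.$$
Then
$$EG\ge0.9\{\pi_n(A,\delta)-3\delta\}. \tag{6.1}$$

Let $s=\sigma+r$ with $|r|\le0.05$. In this range $0\le\partial\psi/\partial a\le e^s-1\le1.1s$. At $a=\lambda(A)$ we have $\partial^2\psi/\partial s^2\le2b$, and $\partial\psi/\partial s=P(A)$ when $s=\sigma$. Hence
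$$P_n\log(f_{C,s}/f)\ge sG+r\{P_n(A)-P(A)\}-r^2b.$$
When $G>0$, choose $r^2=\min\{G/(20b),1/400\}$, with the sign of $r$ making the middle term nonnegative. Then $f_{C,s}$ lies in the likelihood region.

The two values of $\log f$ differ by $\sigma$, while those of $\log f_{C,s}$ differ by $\sigma+r$. So one value of $\log f$ is at distance at least $|r|/2$ from both values of $\log f_{C,s}$. That value is taken on a set of measure at least $b$, and all four values lie in $[-0.15,0.15]$. It follows that $h^2(f_{C,s},f)\ge cr^2b$. Consequently
$$\rho_n\ge c\,E\min\{G_+,2(1-a)\}.$$

Finally, $G\le P_n(A^c)$ and $P(A^c)\le1-a$. The inequality $(x-y)_+\le x^2/(4y)$, valid for $y>0$, gives
$$E\{G-2(1-a)\}_+\le\frac{\operatorname{Var}P_n(A^c)}{4(1-a)}\le\frac1{4n}.$$
Thus $\rho_n\ge c\{EG-1/(4n)\}$, and (6.1) completes the proof. ∎

Theorems 5.1 and 6.1 establish (1.3). The last proof used only densities with two values, which gives the following reduction.

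**Corollary 6.1.** Define $\rho_n'$ as $\rho_n$ is defined, but with $\mathcal F$ replaced by its members having at most two values. For $n\ge2$,
$$\max(R_n,\rho_n')\le\rho_n\le K(R_n+\rho_n')\log n.$$

To see that (1.3) needs its logarithm, let $\mathcal C$ consist of $\Omega=[0,1]$ and all sets $[0,\frac13]\cup\{x\}$ and $[0,\frac23]\cup\{x\}$. Up to null sets the densities are three-cell histograms, so $R_n\le K/n$. Clearly $p_n\le1/n$.

For $n\ge3$, let $f$ equal $3/n$ on $(\frac23,1]$ and be constant on $[0,\frac23]$. With probability at least $1/(2e)$, exactly one observation $x$ exceeds $\frac23$ and at least half of the others lie in $[0,\frac13]$. On this event, put $r=\sqrt{(\log n)/n}$. Let $g$ equal $\frac32(1+r)$ on $[0,\frac13]\cup\{x\}$, equal $\frac32(1-r)$ on $(\frac13,\frac23]$, and vanish elsewhere. Then
$$L(g)/L(f)\ge\tfrac n2(1-r^2)^{(n-1)/2}\ge\tfrac12,\qquad h^2(g,f)\ge cr^2.$$
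Hence $\rho_n\ge c(R_n+p_n)\log n$.

## 7. Consistency and slow rates

In this section $\mathcal C$ is fixed as $n$ grows. We combine Lemma 5.1 with integration over the levels of the density, a reduction used in [3], [8] and [6].

For $f\in\mathcal F$ and $v>0$ put
$$w=\frac v{v+f},\qquad S_f(v)=E_f\sup_{C\in\mathcal C_0}(P_n-P)(w1_C).$$
Since $wf\le v$, we have $0\le S_f(v)\le v$.

**Lemma 7.1.** We have
$$\rho_n\le\frac6n+16\sup_{f\in\mathcal F}\int_0^{1/\epsilon}S_f(v)\,\frac{dv}v. \tag{7.1}$$
Suppose also that $nv\ge1$ and $H(\delta)<\infty$. Let $k=\lceil nv\rceil$, and let $\mathcal C_\delta$ be a largest $\delta$-separated subfamily of $\mathcal C$, where $\delta>0$. Then
$$S_f(v)\le E\max_{A\in\mathcal C_\delta}|(P_n-P)(w1_A)|+H(\delta)/n+Kv(p_k+\delta). \tag{7.2}$$

*Proof:* Let $g$ lie in the likelihood region, and put $\bar g=(f+g)/2$. By concavity, $P_n\log(\bar g/f)\ge-(\log2)/(2n)$. On the other hand,
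$$P\log(\bar g/f)\le-h^2(\bar g,f)\le-h^2(g,f)/16.$$
Subtract these inequalities and use the identity
$$\log(2\bar g/f)=\int_0^{1/\epsilon}1_{[g>v]}\,\frac{dv}{v+f}.$$
This gives (7.1).

Next let $C$ nearly attain the supremum over $\mathcal C$ in the definition of $S_f(v)$, and let $A\in\mathcal C_\delta$ be within $\delta$ of it. Then
$$(P_n-P)(w1_C)\le|(P_n-P)(w1_A)|+P_n(w1_{C\setminus A})+v\delta.$$
The right side is nonnegative, so it also covers the empty set. Apply Lemma 5.1 with $M=A$. By part i, the expected number of observations with $\varphi_l(X_l)>e^2f(X_l)$ is at most $H(\delta)$. For the others use part ii with $w_l=w1_{[\varphi_l\le e^2f]}$, for which $w_l\varphi_l\le e^2v$. This gives (7.2). ∎

**Theorem 7.1.** Let $\mathcal C$ be a fixed family satisfying (1.1).

i. $\sup_{f\in\mathcal F}E_f\,h^2(\hat f_n,f)\to0$ if and only if $R_n+p_n\to0$.

ii. For $0<\gamma<\frac12$, $\rho_n=O(n^{-\gamma})$ if and only if $R_n+p_n=O(n^{-\gamma})$.

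*Proof:* Suppose $R_n+p_n\to0$. By (3.1), $H(\delta)$ is finite for every $\delta>0$. In (7.2) let $n\to\infty$ and then $\delta\to0$. This shows that $S_f(v)\to0$ uniformly in $f$, for each $v$. Dominated convergence in (7.1) gives $\rho_n\to0$.

Conversely, suppose $\hat f_n$ is uniformly consistent. Then $R_n\to0$. Take $f=1$ and put $\Gamma=\sup_{C\in\mathcal C}(P_n-\lambda)(C)$. Lemma 2.1 with $\theta=1$ gives $E\Gamma\ge\pi_n(A,\delta)-2\delta$, and hence $E\Gamma\ge p_n$.

When $P_n(C)>\lambda(C)$, the histogram on $C$ and $C^c$ belongs to $\mathcal F$. Pinsker's inequality therefore gives $P_n\log\hat f_n\ge2\Gamma^2-(\log2)/n$. But $(\hat f_n^{1/2}-1)_+\in\mathcal G$, so everywhere
$$\log\hat f_n\le2(\hat f_n^{1/2}-1)_+\le2h(\hat f_n,1)/\sqrt\epsilon.$$
It follows that $p_n^2\le Eh(\hat f_n,1)/\sqrt\epsilon+1/n\to0$. This proves i.

Necessity in ii follows from Theorem 6.1. For sufficiency put $\alpha=1/\gamma-1>1$. For $0<r\le1$, use (3.1) with $t=r$ and a sufficiently large sample size of order $r^{-2/\gamma}$. This gives $H(r^2)\le H(4r^2)+O(r^{-2\alpha})$. Summing over dyadic scales, we get $H(\delta)=O(\delta^{-\alpha})$.

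For $nv\ge1$ take $\delta=(nv)^{-\gamma}$, so that $\delta^{-\alpha}=nv\delta$. Approximate $A\in\mathcal C_\delta$ successively in $\mathcal C_{2\delta},\mathcal C_{4\delta},\dots$, until a single set remains. The $j$th difference of indicators, multiplied by $w$, is bounded by one and has second moment at most $2^{j+1}v\delta$. Bernstein's maximal inequality bounds the first term of (7.2) by a constant times
$$\sum_{j\ge0}\left\{\sqrt{v(2^j\delta)^{1-\alpha}/n}+(2^j\delta)^{-\alpha}/n\right\}=O(v\delta).$$
The other terms of (7.2) have the same order. Thus $S_f(v)/v=O((nv)^{-\gamma})$ uniformly in $f$. This also holds when $nv<1$, because $S_f(v)\le v$. Integration in (7.1) proves ii. ∎

## 8. Families with little peaking

For grouped data with enough observations, no condition on $\mathcal C$ beyond (1.1) is needed.

**Corollary 8.1.** Suppose $\Omega$ has $N$ points, each of measure at least $(\log N)/n$, and let $n\ge2$. Then $\rho_n\le KR_n\log n$ for every $\mathcal C$ satisfying (1.1).

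*Proof:* A binomial variable $U$ with mean $\mu\ge\log N$ satisfies
$$E(U-3\mu)_+\le Ee^{U-3\mu}\le e^{(e-4)\mu}\le1/N.$$
Hence $p_n\le\sum_xE(\lambda_n\{x\}-3\lambda\{x\})_+\le1/n$. Now use (2.1) and Theorem 5.1. ∎

A $\delta$-bracket is a pair of measurable sets $U^-\subset U^+$ with $\lambda(U^+\setminus U^-)\le\delta$. It covers all sets between them. Let $H_b(\delta)$ be the logarithm of the least number of such brackets covering $\mathcal C$. Clearly $H\le H_b$.

**Corollary 8.2.** Suppose $\mathcal C$ satisfies (1.1), and both $H(\delta)$ and $H_b(\delta)$ are of exact order $\delta^{-\alpha}$ as $\delta\to0$, for some $\alpha>0$. Then $\rho_n=O(R_n\log n)$. If $\alpha>1$, then $R_n$, $\rho_n$ and the maximum risk of $\hat f_n$ all have exact order $n^{-1/(1+\alpha)}$.

*Proof:* Suppose an $\eta$-bracket covers $C$ and $\lambda(C\triangle A)\le\delta$. Then $C\setminus A\subset U^+\setminus A$, and the latter set has measure at most $\delta+\eta$. The binomial moment generating function gives
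$$\pi_n(A,\delta)\le(e-1)(\delta+\eta)+H_b(\eta)/n.$$
Hence $p_n=O(n^{-1/(1+\alpha)})$.

Choose a fixed $j$ such that $H(4^j\delta)\le\frac12H(\delta)$ for small $\delta$. If $t=K_0\sqrt{R_n}$ is small, then (3.1) gives $H(t^2)\le2jKnt^2$. Thus $R_n$ is at least of order $n^{-1/(1+\alpha)}$. The assertions follow from Theorems 5.1 and 7.1. ∎

We give two examples on $\Omega=[0,1]^d$, $d\ge2$, with Lebesgue measure. In both, Corollary 8.2 applies with $\alpha=(d-1)/2$. The estimate therefore attains the minimax order $n^{-2/(d+1)}$ for $d\ge4$. For $d=2,3$ it is minimax to within a factor of order $\log n$.

*Unimodal densities.* Let $\mathcal C$ be the convex Borel sets of volume at least $\epsilon$. Bronshtein's theorem, in the form given in [4, Section 8.4], states that the convex subsets of a bounded region have bracketing entropy $O(\delta^{-(d-1)/2})$. For the lower bound, $\mathcal C$ contains the subgraphs of the concave functions from $[0,1]^{d-1}$ to $[\frac12,1]$. These functions have $L_1$ entropy of exact order $\delta^{-(d-1)/2}$ [5].

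*Densities with wide modes.* Fix $0<\theta\le\frac14$. Let $\mathcal C$ consist of the intersections with $\Omega$ of nonempty unions of open balls of radius $\theta$ centered in $\Omega$. Condition (1.1) holds with $\epsilon$ equal to $2^{-d}$ times the volume of a ball. The densities may be discontinuous and multimodal, and their level sets need not be convex or connected.

To bound $H_b$, cover $\Omega$ by finitely many balls of radius $\theta/2$ and group the centers accordingly. Consider one nonempty group, with the origin at the center of its covering ball. The union $V$ of its balls contains $\{|x|<\theta/2\}$ and lies in $\{|x|<3\theta/2\}$. Under the inversion $y=x/|x|^2$, the condition $|x-z|\ge\theta$ becomes
$$(\theta^2-|z|^2)|y|^2+2z\cdot y\le1.$$
So the image of $V^c$, with the origin added, is a convex subset of $\{|y|\le2/\theta\}$. Inversion changes volumes by bounded factors on the annulus $\theta/2\le|x|\le3\theta/2$. Brackets for convex sets therefore give brackets for $V$. Taking unions over the groups shows that $H_b(\delta)=O(\delta^{-(d-1)/2})$.

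For the lower bound, start with $\Omega\cap\{x_d<\frac12+\theta\}$, which belongs to $\mathcal C$. For small $\eta$, add any selection of balls centered at height $\frac12+\eta$ over a grid of mesh $3\sqrt{\theta\eta}$. The added caps are disjoint. Their number has order $\eta^{-(d-1)/2}$, and each has volume of order $\eta^{(d+1)/2}$. The Varshamov–Gilbert bound shows that $H(\delta)$ is at least of order $\delta^{-(d-1)/2}$.

## 9. Summary

On a probability space, for any nondegenerate family of level sets of measure at least $\epsilon$, the squared radius of the likelihood region is the minimax risk plus the peaking index, to within a factor of order $\log n$. That factor cannot be reduced in general. It is absent from the criterion for uniform consistency and from the criterion for each rate $n^{-\gamma}$ with $0<\gamma<\frac12$.

The upper bounds and the consistency criterion apply to the maximum likelihood estimate itself. The lower bound $\rho_n\ge cp_n$ concerns the likelihood region, and we do not claim it for the risk of an exact maximizer. The constants depend on $\epsilon$, so the case $\epsilon=0$ is not covered. Nor have we treated reference measures of infinite mass or the computation of $\hat f_n$.
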